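# The Pareto Frontier of Model Selection in Linear Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection among nested linear bandit models with horizon $T$ and a fixed set of $K$ arms. Zhu and Nowak showed that regret $B$ on a $k$-dimensional model forces regret of order $Td/B$ on a $d$-dimensional one, and matched this bound up to powers of $\log(KT)$. For combinatorial action sets, those powers can be polynomial in $T$. We determine the Pareto frontier for every $K\ge T$, up to factors polylogarithmic in $T$ alone. The forced regret, capped at $T$, is

$$\frac{Td}{B}\cdot\min\{\log K,\ \sqrt k,\ d^{1/3}\}.$$

This inequality and the minimax bound for known dimension are the only obstructions: one algorithm attains every regret profile that satisfies both. The results improve the previous lower bound, and also the upper bound given by corralling, by polynomial factors.

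## 1 INTRODUCTION

A learner with a nested family of models would like to pay only for the smallest one that is correct. With full information this is usually possible at logarithmic cost. Bandit feedback makes it harder. To check whether a small model is adequate, the learner must play arms that the small model considers bad, and those plays are wasted if the model is correct.

Foster et al. (2019) posed the problem for linear bandits, where the reward parameter is supported on its first $d_\star$ coordinates and $d_\star$ is unknown. The closest work falls into three groups.

1. **Testing.** Foster et al. (2019) and Ghosh et al. (2021) locate the right model by statistical tests. Their guarantees depend on a smallest eigenvalue or a smallest nonzero coefficient.

2. **Corralling.** A master algorithm can divide the rounds among base learners (Agarwal et al., 2017; Pacchiano et al., 2020a,b; Marinov and Zimmert, 2021). For a chosen $B\ge\sqrt T$, this approach gives regret $\widetilde O(B+Td_\star\min\{d_\star,\log K\}/B)$.

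3. **Pareto frontiers.** Zhu and Nowak (2022) proved that regret $B$ on a small model forces regret $\Omega(\min\{T,Td/B\})$ in dimension $d$. They also gave a matching algorithm, with an extra factor $\log^{7/2}(KT\log T)$.

These results identify the frontier when $\log K$ is negligible. It need not be: if an arm is a choice of $m$ features out of many, then $\log K$ is at least of order $m$. The known upper and lower bounds then differ by a polynomial factor. We show that neither is tight in general. The correct factor depends on the number of arms and on both dimensions.

### 1.1 Contribution and Outline

- In Section 3 we strengthen the lower bound of Zhu and Nowak by the factor $\min\{\log K,\sqrt k,d^{1/3}\}$, up to one logarithm of $T$. Here $k$ is the dimension of the smaller model.
- In Section 4 we give an algorithm that matches this bound for all pairs of dimensions simultaneously. It needs no structural assumption on the action set.
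- We characterize all achievable rate functions when $\log K\approx T^\kappa$. The frontier of Zhu and Nowak is the case $\kappa=0$. For $\kappa>0$, the rate in dimension one need not determine a best rate function.

### 1.2 Other Related Work

**Lower Bounds for Adaptation.** Our hard instance has a safe, uninformative arm, as in Lattimore (2015) and Zhu and Nowak (2022). Marinov and Zimmert (2021) exploit the difficulty of detecting a good policy among exponentially many in contextual bandits. We use a version of soft covering (Wyner, 1975; Cuff, 2015) that holds for every adaptive sampling rule.

**Norm Estimation and Experimental Design.** On the Euclidean ball, estimating the norm of the parameter is cheaper than finding a good arm (Cutkosky et al., 2022; Maiti et al., 2026). Meisami (2026) shows that most of this saving disappears on the cube. For the ball, that paper also uses multiscale random designs and a second query computed from first-stage data. Our tests use both devices, but test membership in a subspace on an arbitrary action set. Designs that minimize a Gaussian width appear in Katz-Samuels et al. (2020).

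## 2 PROBLEM SETTING

The learner knows a horizon $T\ge4$ and a set $\mathcal A$ of at most $K$ vectors in a Euclidean unit ball, where $K\ge3$. In round $t$ it chooses $A_t\in\mathcal A$ and observes $y_t=\langle A_t,\theta_\star\rangle+\eta_t$. We assume $\|\theta_\star\|_2\le1$, and that $\eta_t$ is centered and 1-sub-Gaussian given the past and $A_t$. The regret is $\mathbb E\sum_{t\le T}\max_{a\in\mathcal A}\langle a-A_t,\theta_\star\rangle$.

For a given algorithm, let $R_T(d;\mathcal A)$ be its worst-case regret on $\mathcal A$ when $\theta_\star$ is supported on the first $d$ coordinates. Let $R_T(d)$ be the supremum over all action sets with at most $K$ arms, in any ambient dimension. Both quantities are non-decreasing in $d$. Define

$$\mu(d)=\min\{d,\log K\},\qquad \lambda(k,d)=\min\{\log K,\sqrt k,d^{1/3}\}.$$

The letters $c,C$ denote positive universal constants. The notation $\widetilde O$ hides powers of $\log T$ and never hides a dependence on $K$.

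**Upper Bounds.** If $d$ is known, phased elimination has regret $\widetilde O(\sqrt{Td\mu(d)})$ (Lattimore and Szepesvári, 2020, Chapter 22).

**Lower Bounds.** For $4\le d\le T$, Zhu and Nowak (2022) construct a set $\mathcal A$ of $\lfloor d/2\rfloor+1$ arms on which every algorithm satisfies

$$R_T(d;\mathcal A)\ge2^{-10}\min\{T,\ Td/R_T(1;\mathcal A)\}.\tag{1}$$

This is their Theorem 1 with $\alpha'=0$, $T^\alpha=d$ and $B=\max\{d,R_T(1;\mathcal A)\}$.

## 3 LOWER BOUND AND PARETO OPTIMALITY

The instance behind (1) uses one coordinate of the smaller model. We use more of them, as a nuisance that conceals the larger model.

**Theorem 1.** *Let $1\le k\le d$, $4\le d\le T$ and $K>d^3$, and put*

$$\gamma=\max\Big\{1,\ \min\Big\{\log K,\ \frac{\sqrt k}{\log T},\ \frac{d^{1/3}}{\log T}\Big\}\Big\}\ \ge\ \frac{\lambda(k,d)}{\log T}.$$

*There is a set $\mathcal A$ of at most $K$ arms such that every algorithm with $R_T(k;\mathcal A)\le B$ satisfies*

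$$R_T(d;\mathcal A)\ge c\min\{T,\ \gamma\,Td/B\}.$$

**Interpretation of Theorem 1.** Suppose $k$ and $d$ are positive powers of $T$. With polynomially many arms, the theorem improves (1) by a factor $\log K$. If $\log K$ is also a power of $T$, the improvement is polynomial.

In the hard instance, the arms other than the safe one form a random code, and one codeword may be secretly good. Finding it to accuracy $\Delta$ takes about $d\log K/\Delta^2$ pulls. The learner might instead hope to detect the small perturbation that the good codeword causes in all the other means. We show that a nuisance of dimension about $\gamma^2$ hides this perturbation for about $\gamma d/\Delta^2$ pulls, provided $d$ is at least about $\gamma^3$.

We now collect the constraints on an entire regret profile.

**Definition 1.** A non-decreasing function $B:\{1,\dots,T\}\to(0,T]$ is *admissible* if, for all $k\le d$ with $B(d)<T$,

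$$B(d)^2\ge Td\,\mu(d)\qquad\text{and}\qquad B(k)B(d)\ge Td\,\lambda(k,d).\tag{2}$$

**Theorem 2.** *Let $K\ge T$. For every algorithm, the function $d\mapsto\min\{T,\ C\sqrt{\log T}\,R_T(d)\}$ is admissible.*

## 4 PARETO OPTIMALITY WITH CERTIFIED ESTIMATION

Our algorithm rests on a procedure that either estimates all mean rewards or refutes a proposed model.

**Proposition 3.** *Let $1\le k\le d\le T$ and $\epsilon\in(0,1]$. Consider a set $\mathcal X$ of at most $K$ arms in $\mathbb R^d$ and a subspace $E$ of dimension at most $k$. There is a procedure $\mathsf{Certify}(\mathcal X,E,\epsilon)$ that uses at most*

$$C\log^5(T)\,\frac{k\mu(k)+d\lambda(k,d)}{\epsilon^2}$$

*pulls and either rejects or returns a vector $\hat\theta$. If the mean rewards are $\langle a,\theta\rangle\in[-1,1]$, then with probability at least $1-1/T$:*

1. *it does not reject if $\theta\in E$;*
2. *any returned vector satisfies $\max_{a\in\mathcal X}|\langle a,\hat\theta-\theta\rangle|\le\epsilon$.*

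Write $a^{(d)}$ for the first $d$ coordinates of $a$, padded with zeros if necessary, and use the same notation for sets. Let $E_k$ be the span of the first $k$ coordinate vectors.

> **Algorithm 1: Certified Elimination**
>
> **Input:** $T$, $\mathcal A$ and an admissible $B$. Set $\mathcal A_1=\mathcal A$.
>
> For $i=1,2,\dots$, until the horizon is reached:
>
> 1. Set $\epsilon_i=2^{-i}$ and $d_i=\max\{d:B(d)\le\epsilon_iT\}$. If there is no such $d$, play any arm of $\mathcal A_i$ until the end.
> 2. For $j=0,\dots,\lceil\log_2d_i\rceil$, run $\mathsf{Certify}(\mathcal A_i^{(d_i)},E_{\min\{2^j,d_i\}},\epsilon_i)$. Stop at the first returned vector $\hat\theta$.
> 3. Let $\mathcal A_{i+1}$ contain the arms $a\in\mathcal A_i$ for which $\langle a^{(d_i)},\hat\theta\rangle$ is within $2\epsilon_i$ of its maximum over $\mathcal A_i$. If every call rejected, set $\mathcal A_{i+1}=\mathcal A_i$.

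The working dimension $d_i$ decreases over time, as in Zhu and Nowak (2022). The trial dimension increases after a rejection, as in Foster et al. (2019).

**The Three Certificates.** Each term of $\lambda$ has its own implementation of $\mathsf{Certify}$. Ordinary least squares gives $\log K$. Testing lack of fit on groups of about $k$ arms gives $\sqrt k$. For $d^{1/3}$, we use ridge regression with a penalty supplied by the $MM^*$ estimate of convex geometry. This penalty makes the noise of the estimator small and its bias easy to detect.

### 4.1 Analysis

**The Learning Error.** While $d_i\ge d_\star$, every active arm is $O(\epsilon_i)$-optimal and $\epsilon_i\ge B(d_i)/T$. By Proposition 3, the regret of the phase is

$$\widetilde O\Big(\frac{Td_\star\mu(d_\star)}{B(d_\star)}+\frac{Td_i\lambda(d_\star,d_i)}{B(d_i)}\Big).$$

The two inequalities in (2) bound the two terms by $B(d_\star)$.

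**The Approximation Error.** Once $d_i<d_\star$, the estimates may be meaningless. By then every active arm is $O(B(d_\star)/T)$-optimal, so further eliminations are harmless.

**Theorem 4.** *For every $K\ge3$ and every admissible $B$, Algorithm 1 satisfies $R_T(d)\le C\log^7(T)\,B(d)$ for all $d\le T$ simultaneously.*

To express the frontier in exponents, fix $\kappa\ge0$ and let $K=\lceil T\exp(T^\kappa)\rceil$. Following Zhu and Nowak, call a non-decreasing $r:[0,1]\to[0,1]$ *achievable* if some algorithm has $R_T(\lfloor T^\alpha\rfloor)=O(T^{r(\alpha)+\epsilon})$ for every $\alpha\in[0,1]$ and $\epsilon>0$.

**Theorem 5.** *A rate function $r$ is achievable if and only if, for all $\alpha'\le\alpha$ with $r(\alpha)<1$,*

$$2r(\alpha)\ge1+\alpha+\min\{\alpha,\kappa\},\qquad r(\alpha')+r(\alpha)\ge1+\alpha+\min\Big\{\kappa,\frac{\alpha'}2,\frac\alpha3\Big\}.\tag{3}$$

*The Pareto optimal rate functions are therefore the minimal solutions of (3). Algorithm 1 attains each of them.*

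In the following examples, $r(\alpha')$ is fixed at its minimax value and the last three columns concern the smallest possible $r(\alpha)$. The exact values are attained by step functions satisfying (3).

| $\kappa$ | $\alpha'$ | $\alpha$ | $r(\alpha')$ | Earlier lower bounds | Corralling | Exact value |
|---|---|---|---|---|---|---|
| 0.08 | 0.20 | 0.50 | 0.640 | 0.860 | 0.940 | **0.940** |
| 0.15 | 0.20 | 0.50 | 0.675 | 0.825 | 0.975 | **0.925** |
| 0.20 | 0.40 | 0.54 | 0.800 | 0.870 | 0.940 | **0.920** |

In the last two rows, the earlier lower bounds equal the minimax rate for known dimension. They therefore left open whether adaptation has any cost in these cases.

**The Shape of the Frontier.** For $\kappa=0$, each value $r(0)=\beta\ge1/2$ has a best rate function, namely $\min\{1,\max\{\beta,1+\alpha-\beta\}\}$. This can fail for $\kappa>0$. Both

$$r_1(\alpha)=\min\{1,\max\{\beta,\ 1+\alpha+\kappa-\beta\}\},$$
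$$r_2(\alpha)=\min\{1,\max\{\beta+\min\{\alpha,\kappa\},\ 1+\alpha-\beta\}\}$$

satisfy (3). For $\kappa=0.1$ and $\beta=0.65$, both equal $\beta$ at zero. No achievable function lies below both, because $r_1(0.2)+r_2(0.5)=1.5$ while (3) requires $1.6$.

## 5 DISCUSSION

The cost of model selection grows with $\log K$ until $\log K$ reaches $\min\{\sqrt k,d^{1/3}\}$. Beyond that point, additional arms increase only the cost of learning a known model. If $\log K\ge d$, the second constraint in (2) follows from the first.

Our upper and lower bounds differ by powers of $\log T$, which we have not optimized. The results are statistical and concern a fixed action set. We do not claim an efficient implementation when the arms are exponentially many and given implicitly.

## A OMITTED PROOFS FOR SECTION 3

In this appendix $\|\cdot\|$ is the Euclidean norm. If $\gamma$ is below a large universal constant $C_0$, Theorem 1 follows from (1). In A.1–A.3 we therefore assume $\gamma\ge C_0$, and set

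$$s=\Big\lfloor\frac{\min\{\sqrt k,d^{1/3}\}}{15}\Big\rfloor,\quad k_0=100s^2,\quad d_0=\lfloor d/2\rfloor,\quad N=\min\{K-1,\lfloor e^s\rfloor\}.$$

These choices give

$$1+k_0\le k/2,\quad d_0\ge100s^3,\quad d^3\le N\le e^s,\quad \min\{\log N,\ s/\log T\}\ge\gamma/60.\tag{4}$$

### A.1 The Code

Given vectors $x_i\in\mathbb R^{d_0}$ and $\phi_i\in\mathbb R^{k_0}$ for $i\in[N]$, let $X_J$ and $\Phi_J$ be the matrices whose rows are the vectors indexed by $J$. Call $i\notin J$ *close to $J$* if the projection of $x_i$ on the row space of $X_J$, or that of $\phi_i$ on the row space of $\Phi_J$, has squared norm greater than $1/s$.

**Lemma 6.** *The vectors can be chosen so that the following hold.*

*(a) For $1\le|J|\le2s$, all singular values of $X_J$ and $\Phi_J$ lie in $[1/2,2]$.*

*(b) Every set of $s$ indices lies in a set $J$ with $|J|\le2s$ to which no index is close.*

*(c) For every $h\in\mathbb R^{d_0}$, fewer than $d_0$ indices satisfy $|\langle x_i,h\rangle|>\|h\|/s$.*

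*(d) Let $\mathcal G=\mathcal N(0,I/d_0)$. For every polynomial $q$ of degree at most two,*
$$\big|N^{-1}\#\{i:q(x_i)>0\}-\mathcal G(q>0)\big|\le CN^{-1/6}.$$

*Proof.* Draw $x_i\sim\mathcal G$ and $\phi_i\sim\mathcal N(0,I/k_0)$ independently. An $l\times m$ standard Gaussian matrix with $l\le m$ has all singular values within $\sqrt l+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

For (a), take $l=2s$ and $t=3s$, and use a union bound over at most $e^{2s^2}$ sets. Smaller sets inherit the bounds.

For (b), repeatedly add a close index. If $s$ additions are possible, there is a sequence of $2s$ distinct indices whose last $s$ members are each close to the set of their predecessors. Given the predecessors, an index is close with probability at most
$$2\,\mathbb P(\chi^2_{2s}>100s)\le2\cdot2^se^{-25s}\le e^{-20s}.$$
Such a sequence therefore exists with probability at most $e^{2s^2-20s^2}$.

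For (c), take $l=m=d_0$ and $t=2\sqrt{sd_0}$. Except with probability $2e^{-sd_0}$, every $J$ of size $d_0$ has $\|X_J\|_{\rm op}\le4\sqrt s$. A violation of (c) would give such a $J$ with $\|X_Jh\|^2>d_0\|h\|^2/s^2\ge100s\|h\|^2$, a contradiction.

For (d), the sets $\{q>0\}$ have VC dimension at most $\binom{d_0+2}{2}$. The expected uniform deviation is thus at most $Cd_0/\sqrt N\le CN^{-1/6}$ (Vershynin, 2018, Theorem 8.3.23). Markov's inequality gives (d) with probability at least $1/2$. Since $s$ is large, all four properties hold together with positive probability. ∎

### A.2 Indistinguishability

Fix this code and $\Delta>0$, and put $\sigma=\Delta/(20\sqrt{k_0})$ and $\tau=10\Delta/\sqrt{d_0}$. By (4), $\tau^2/\sigma^2\le C/s$. A randomized learner who knows the code adaptively selects $i_1,\dots,i_n$ and observes

$$y_t=\langle\phi_{i_t},v\rangle+\langle x_{i_t},u\rangle+\eta_t,\qquad\eta_t\sim\mathcal N(0,1).$$

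Let $v\sim\mathcal N(0,\sigma^2I)$, independently of $u$. We compare three laws of the transcript, including the learner's random seed:

- under $P_0$, $u=0$;
- under $P_1$, $u\sim\mathcal N(0,\tau^2I)$;
- under $P_2$, $u=10\Delta x_i$ for a uniform index $i$.

**Lemma 7.** *If $n\le T$ and $\nu:=n\tau^2\le s$, then*

$$\mathrm{KL}(P_0,P_1)\le\frac{C(\nu+1)\log T}{s},\qquad \mathrm{TV}(P_1,P_2)\le\frac{C(\nu+1)}{\log N}.$$

*Proof.* **Step 1: the likelihood ratio.** Let $X$ and $\Phi$ have rows $x_{i_t}$ and $\phi_{i_t}$. Write $I+\sigma^2\Phi\Phi^\top=GG^\top$ for the Cholesky factorization. Put $z=G^{-1}y$, and let $w_t^\top$ be row $t$ of $\tau G^{-1}X$. Since $G$ is lower triangular, $w_t$ depends only on $i_1,\dots,i_t$.

Adaptive selection does not change the Gaussian posterior formula for $v$. Hence, given $u$, the past and $i_t$, the innovation $z_t$ has law $\mathcal N(\langle w_t,u/\tau\rangle,1)$. Define

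$$h_t=\sum_{j\le t}w_jz_j,\qquad h=h_n,\qquad S=\sum_{t\le n}w_tw_t^\top=\tau^2X^\top(I+\sigma^2\Phi\Phi^\top)^{-1}X.$$

Then $\operatorname{tr}S\le4\nu$ by Lemma 6(a), and $\mathbb E_0\|h\|^2=\mathbb E_0\operatorname{tr}S$. The likelihood ratio of a fixed $u$ against zero is

$$\exp\big(\langle h,u\rangle/\tau-u^\top Su/(2\tau^2)\big).\tag{5}$$

Integrate (5) over $u$. Using $\log\det(I+S)\le\operatorname{tr}S$ and $(I+S)^{-1}\succeq I-S$, we obtain

$$\mathrm{KL}(P_0,P_1)=\tfrac12\mathbb E_0\big[\log\det(I+S)-h^\top(I+S)^{-1}h\big]\le\tfrac12\mathbb E_0[h^\top Sh].\tag{6}$$

The ridge identity states that $f^\top(I+\sigma^2\Phi\Phi^\top)^{-1}f=\min_{v'}\{\|f-\Phi v'\|^2+\|v'\|^2/\sigma^2\}$. It implies that, for every transcript and all vectors $b,v'$,

$$b^\top Sb\le\tau^2\sum_{t\le n}\big(\langle x_{i_t},b\rangle-\langle\phi_{i_t},v'\rangle\big)^2+\frac Cs\|v'\|^2.\tag{7}$$

**Step 2: few arms carry much information.** Let $q_i=x_i^\top Sx_i$. Apply Lemma 6(b) to the $s$ indices with the largest $q_i$, obtaining a set $J$. Put $U=\Phi_J^\dagger X_JX_J^\top$. Then $\|U\|_{\rm op}\le8$, and the columns of $U$ lie in the row space of $\Phi_J$.

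For $i\in J$, we have $X_Jx_i-U^\top\phi_i=0$. For $i\notin J$, this vector has norm at most $2/\sqrt s+8/\sqrt s$. Apply (7) to each $x_j$, $j\in J$, with the corresponding column of $U$, and sum:

$$\sum_{j\in J}q_j\le\frac{100\nu}{s}+\frac Cs\|U\|_F^2\le C,\qquad q_i\le\frac Cs\quad(i\notin J).\tag{8}$$

The second bound follows because $J$ contains the $s$ largest values.

**Step 3: a simultaneous bound for all arms.** In this step and the next we work under $P_0$. Let $H_t=\{i:|\langle x_i,h_t\rangle|>\|h_t\|/s\}$. This set is known at time $t$, and $|H_t|<d_0$ by Lemma 6(c). For $i\in H_t$, put

$$Y_{t,i}=\langle x_i,h-h_t\rangle,\qquad V_{t,i}=\sum_{j>t}\langle x_i,w_j\rangle^2\le q_i\le16s.$$

We use the method of mixtures (see Abbasi-Yadkori et al., 2011). Given the history at time $t$, the variable $\exp(\zeta Y_{t,i}-\zeta^2V_{t,i}/2)$ has mean one for each real $\zeta$. Integrating over $\zeta\sim\mathcal N(0,s)$ shows that
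$$(1+sV_{t,i})^{-1/2}\exp\Big(\frac{Y_{t,i}^2}{2(V_{t,i}+1/s)}\Big)$$
has conditional mean one. So $\exp\big(Y_{t,i}^2/(2(q_i+1/s))\big)$ has conditional mean at most $5s$. Define

$$Z=\max\Big\{\max_tz_t^2,\ \max_{t,\,i\in H_t}\frac{Y_{t,i}^2}{q_i+1/s}\Big\}.$$

Then $\mathbb E_0e^{Z/4}\le\sqrt2\,n+5snd_0$, and Jensen's inequality gives $\mathbb E_0Z\le C\log T$.

Let $h^*=\max_t\|h_t\|$. If $i\notin H_n$, then $|\langle x_i,h\rangle|\le h^*/s$. Otherwise, let $t\ge1$ be the first time at which $i\in H_t$, and write $h=h_{t-1}+w_tz_t+(h-h_t)$. Since $|\langle x_i,w_t\rangle|\le\sqrt{q_i}$, in both cases

$$|\langle x_i,h\rangle|\le h^*/s+2\sqrt{Z(q_i+1/s)}.\tag{9}$$

**Step 4: the nuisance explains $h$.** Put $\Xi=(h^*)^2/s+Z$. Doob's inequality gives $\mathbb E_0(h^*)^2\le16\nu$, so $\mathbb E_0\Xi\le C\log T$. By (8) and (9),

$$\|X_Jh\|^2\le C\Xi,\qquad\langle x_i,h\rangle^2\le C\Xi/s\quad(i\notin J).$$

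Take $v'=\Phi_J^\dagger X_Jh$, so that $\|v'\|^2\le C\Xi$. The residual $\langle x_i,h\rangle-\langle\phi_i,v'\rangle$ vanishes on $J$. Outside $J$ its square is at most $C\Xi/s$, because no index is close to $J$. Now (7) gives $h^\top Sh\le C(\nu+1)\Xi/s$. Together with (6), this proves the first claim.

**Step 5: soft covering.** Let $\rho(x)$ be the likelihood ratio of $u=10\Delta x$ against $P_1$. For every transcript, $\log\rho$ is quadratic in $x$ by (5). Also $\int\rho\,d\mathcal G=1$ and $dP_2/dP_1=N^{-1}\sum_i\rho(x_i)$.

Put $A=N^{1/12}$. Apply Lemma 6(d) to the level sets of $\rho$ and integrate over the levels in $(0,A)$:

$$\frac{dP_2}{dP_1}\ge\int\min\{\rho,A\}\,d\mathcal G-CN^{-1/12}\ge1-\int\rho\,\mathbf 1\{\rho>A\}\,d\mathcal G-CN^{-1/12}.$$

It follows that $\mathrm{TV}(P_1,P_2)\le\mathbb P(\rho(x)>A)+CN^{-1/12}$, where $x\sim\mathcal G$ and the transcript is generated with $u=10\Delta x$.

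Under this joint law, $\mathbb E\log\rho(x)$ is the mutual information between $u$ and the transcript. By (5), the posterior of $u/\tau$ is Gaussian with covariance $(I+S)^{-1}$. The information therefore equals $\frac12\mathbb E_1\log\det(I+S)\le2\nu$. The negative part of $\log\rho(x)$ has mean at most $1/e$, since $-\rho\log\rho\le1/e$. Markov's inequality gives $\mathbb P(\rho(x)>A)\le12(2\nu+1)/\log N$, which proves the second claim. ∎

### A.3 Proof of Theorem 1

Use the $N+1\le K$ arms

$$a_0=(1,0,0),\qquad a_i=(0,\phi_i,x_i)/3\quad(i\in[N]),$$

which have norm at most one. Consider parameters $(\Delta,3v,3u)$ with $\Delta\le1/62$. By (4), they are supported on the first $d$ coordinates, and on the first $k$ when $u=0$.

Call $v$ *good* if $\|v\|\le\Delta/4$. By Markov's inequality, this fails with probability at most $1/25$. For good $v$, the parameters under $P_0$ and $P_2$ have norm at most $62\Delta\le1$. Arm $a_0$ always has mean $\Delta$. For good $v$, every other arm has mean at most $\Delta/2$ under $P_0$, and some arm has mean at least $2\Delta$ under $P_2$.

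By (4), Lemma 7 and Pinsker's inequality, there is a universal $c_1>0$ such that $n\le T$ and $\nu+1\le c_1\gamma$ imply $\mathrm{TV}(P_0,P_2)\le1/4$. Take $C_0\ge4/c_1$. It suffices to treat $B=R_T(k;\mathcal A)$. Set

$$\Delta=\min\Big\{\frac1{62},\ \frac{c_1\gamma d_0}{3200B}\Big\},\qquad n=\Big\lfloor\frac{16B}\Delta\Big\rfloor+1.$$

Then $\nu+1\le1600B\Delta/d_0+2\le c_1\gamma$. We show that $R_T(d;\mathcal A)\ge\Delta T/64$, which proves the theorem.

If $n>T/2$, then $R_T(d;\mathcal A)\ge B\ge\Delta T/64$. Suppose instead that $n\le T/2$. Let $\mathcal E$ be the event that the algorithm pulls arms other than $a_0$ at least $n$ times.

The algorithm defines a learner for A.2. Simulate the rewards of $a_0$ internally, stop at the $n$th other pull, and add arbitrary pulls if the horizon ends first. The transcript of this learner determines $\mathcal E$. The regret bound in dimension $k$ gives

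$$P_0(\mathcal E)\le\frac1{25}+\frac{2B}{n\Delta}<\frac15.$$

Hence $P_2(\mathcal E)\le9/20$. Under $P_2$, with probability at least $1/2$, the vector $v$ is good and $a_0$ is pulled at least $T/2$ times. Each of these pulls costs at least $\Delta$. Thus $R_T(d;\mathcal A)\ge\Delta T/4$. ∎

### A.4 Proof of Theorem 2

The usual two-point argument with arms $\pm1$ gives $R_T(1)\ge c\sqrt T$. This settles both inequalities for $d\le3$. Let $d\ge4$. Theorem 1 when $K>d^3$, and (1) when $K\le d^3$, give

$$R_T(d)\ge c\min\Big\{T,\ \frac{Td\lambda(k,d)}{R_T(k)\log T}\Big\}.\tag{10}$$

For the other inequality we use the standard multi-task construction (see, for example, Maiti et al., 2026). Put

$$m=\Big\lfloor\min\Big\{\frac d2,\frac{\log K}{\log d}\Big\}\Big\rfloor,\qquad q=\lfloor d/m\rfloor,\qquad\Delta=\min\Big\{1,\frac m2\sqrt{\frac qT}\Big\}.$$

An arm has one entry equal to $m^{-1/2}$ in each of $m$ blocks of length $q$, and zeros elsewhere. There are $q^m\le K$ arms. Let $\theta_\star$ be $\Delta$ times a uniformly chosen arm.

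Fix a block and the parameter outside it. Let $Q_j$ be the law of the interaction when position $j$ is correct in this block. Let $Q_0$ be the law when the parameter vanishes on the block. If $T_j$ counts the rounds that use position $j$, then $\mathrm{KL}(Q_0,Q_j)=\mathbb E_{Q_0}[T_j]\Delta^2/(2m^2)$. Pinsker's and Jensen's inequalities give

$$\frac1q\sum_j\frac{\mathbb E_{Q_j}T_j}{T}\le\frac1q+\sqrt{\frac{T\Delta^2}{4m^2q}}\le\frac34.$$

Each block therefore contributes average regret at least $\Delta T/(4m)$. Since $mq\ge d/2$ and $m\ge\mu(d)/(4\log T)$,

$$R_T(d)\ge c\min\{T,\sqrt{Td\mu(d)/\log T}\}.\tag{11}$$

Suppose $C\sqrt{\log T}\,R_T(d)<T$, with $C$ large. Then the same holds for every $k\le d$, and neither minimum in (10) or (11) equals $T$. Rearranging gives (2). ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 Notation and Preliminaries

In proving Proposition 3, we may assume that $\mathcal X$ spans $\mathbb R^d$. Otherwise, project $\theta$ and $E$ onto its span, which only reduces the dimensions. In this appendix,

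$$\|x\|=\max_{a\in\mathcal X}|\langle a,x\rangle|,\qquad\|z\|_*=\min\Big\{\sum_a|c_a|:z=\sum_ac_aa\Big\}.$$

These norms are dual to each other. For $\Sigma\succeq0$ and a standard Gaussian vector $g$, write

$$\|x\|_\Sigma^2=x^\top\Sigma x,\qquad\ell(\Sigma)=\mathbb E\|\Sigma^{1/2}g\|,\qquad\ell_*(\Sigma)=\mathbb E\|\Sigma^{1/2}g\|_*.$$

By Jensen's inequality, $\ell$ and $\ell_*$ are monotone in the semidefinite order. If $\Sigma$ has rank at most $l$, the Cauchy–Schwarz inequality and the bound for a maximum of $2K$ Gaussians give

$$\ell(\Sigma)\le2\sqrt{\mu(l)\max_aa^\top\Sigma a}.\tag{12}$$

For a distribution $\pi$ on arms, put $V_\pi=\mathbb E_\pi aa^\top$. The *matrix of a list* $a_1,\dots,a_n$ is $V=n^{-1}\sum_ta_ta_t^\top$, and it satisfies $\|x\|_V\le\|x\|$. A random vector $\xi$ has *proxy* $\Sigma$ if $\mathbb Ee^{\langle x,\xi\rangle}\le e^{\|x\|_\Sigma^2/2}$ for all $x$. For fixed vectors $b_t$, the sum $\sum_t\eta_tb_t$ has proxy $\sum_tb_tb_t^\top$.

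Put $L=10\log T$. We use four published results.

**(F1) Optimal design** (Kiefer and Wolfowitz, 1960). For every subspace $U$ there is a distribution $\pi_U$ with $\|x\|^2\le\dim(U)\|x\|^2_{V_{\pi_U}}$ for all $x\in U$.

**(F2) Matrix Chernoff bound** (Tropp, 2012). Suppose $\|x\|^2\le\rho\|x\|^2_{V_\pi}$ on a subspace $U$. The matrix $V$ of $n$ independent draws from $\pi$ satisfies $\frac12\|x\|_{V_\pi}^2\le\|x\|_V^2\le2\|x\|_{V_\pi}^2$ on $U$, except with probability $2de^{-n/(8\rho)}$.

**(F3) Sub-Gaussian comparison** (Talagrand, 1987; Vershynin, 2018, Sections 8.5–8.6). If $\xi$ has proxy $\Sigma$, then $\|\xi\|\le C\sqrt L\,\ell(\Sigma)$, except with probability $e^{-L}$. The same holds for $\|\cdot\|_*$ and $\ell_*$.

**(F4) The $MM^*$ estimate** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). For every norm on $\mathbb R^d$ there is $\Gamma\succ0$ with $\ell(\Gamma)\ell_*(\Gamma^{-1})\le Cd\log(2d)$.

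### B.2 Testing a Quadratic Form

**Lemma 8.** *Let $V$ be the matrix of a list of $n$ arms. Suppose $0\preceq M\preceq V$, $ME=\{0\}$ and $\omega\ge\max\{1,\ell_*(M)\}$. There is a test using at most $2n$ pulls with the following properties. If $\theta\in E$, it rejects with probability at most $e^{-L}$. If $\|\theta\|_M^2\ge CL\omega/n$, it rejects with probability at least $1-3e^{-L}$.*

*Proof.* Pull the list and form
$$z=MV^\dagger\frac1n\sum_ta_ty_t=M\theta+\xi.$$
Here $\xi$ has proxy $MV^\dagger M/n\preceq M/n$. If $z=0$, accept. Otherwise, write $z/\|z\|_*=\sum_ac_aa$ with $\sum_a|c_a|=1$.

Draw $n$ independent arms with probabilities $|c_a|$. Pull each one and multiply its reward by the sign of $c_a$. Reject if the average exceeds $2\sqrt{L/n}$. Given $z$, each term has mean $\langle z,\theta\rangle/\|z\|_*$ and variance proxy 2. A deviation of the average by $2\sqrt{L/n}$ in a given direction thus has probability at most $e^{-L}$.

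If $\theta\in E$, the mean is zero, since $z$ lies in the range of $M$. Now suppose $Q=\|\theta\|_M^2\ge CL\omega/n$. We have $\|M\theta\|_*\le\sqrt Q$, because $\|x\|_M\le\|x\|$ for all $x$. Except with probability $2e^{-L}$, the scalar tail bound and (F3) give

$$\langle z,\theta\rangle\ge Q-\sqrt{2LQ/n}\ge Q/2,\qquad\|z\|_*\le\sqrt Q+C'\omega\sqrt{L/n}.$$

For $C$ large enough, the ratio of these quantities exceeds $4\sqrt{L/n}$. ∎

### B.3 A Design for Ridge Regression

Our penalty must vanish on $E$. The next lemma bounds the cost of leaving these directions unpenalized.

**Lemma 9.** *Let $\Gamma\succ0$, and define $\Lambda\succeq0$ by $\|x\|_\Lambda^2=\min_{v\in E}\|x-v\|^2_{\Gamma^{-1}}$. There is a distribution $\pi$ with $V_\pi+\Lambda\succ0$ and*

$$\ell\big((V_\pi+\Lambda)^{-1}\big)\le2\ell(\Gamma)+C\sqrt{k\mu(k)}.$$

*Proof.* Choose $\pi$ to minimize the left side, and call the minimum $w$. It is attained because the objective diverges as $V_\pi+\Lambda$ approaches a singular matrix. Change coordinates on parameters, and dually on arms, so that $V_\pi+\Lambda=I$.

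The function $\ell$ is smooth on positive definite matrices, since the Gaussian density is smooth in its covariance. Let $H=2\nabla\ell(I)$. Monotonicity gives $H\succeq0$, and homogeneity of degree $1/2$ gives $\operatorname{tr}H=w$.

For an orthogonal projection $P$ and $t\ge0$, the triangle inequality gives $\ell((I+tP)^2)\le\ell(I)+t\ell(P)$. Differentiating at zero,

$$\operatorname{tr}(HP)\le\ell(P).\tag{13}$$

Moving $\pi$ toward the point mass at an arm $a$ cannot decrease the objective. The corresponding derivative is $-\frac12\operatorname{tr}(H(aa^\top-V_\pi))$. Since $V_\pi\preceq I$,

$$a^\top Ha\le\operatorname{tr}(HV_\pi)\le w.\tag{14}$$

Let $P$ project onto the eigenvectors of $H$ with eigenvalue at least $w/(2k)$. Its rank is at most $2k$, and (14) gives $a^\top Pa\le2k$ for every arm. By (12) and (13), $\operatorname{tr}(HP)\le C\sqrt{k\mu(k)}$.

Let $F$ be the $\Gamma^{-1}$-orthogonal complement of $E$, and let $P_F$ be the Euclidean projection onto $F$. For $x\in F$ we have $\|x\|_{\Gamma^{-1}}=\|x\|_\Lambda\le\|x\|_2$. Thus $\|\Gamma^{-1/2}P_F\|_{\rm op}\le1$, which implies $P_F\preceq\Gamma$. By (13), $\operatorname{tr}(HP_F)\le\ell(\Gamma)$.

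Finally, $H'=H(I-P)$ satisfies $0\preceq H'\preceq H$ and $\|H'\|_{\rm op}\le w/(2k)$. Since $I-P_F$ has rank at most $k$,

$$w=\operatorname{tr}(HP)+\operatorname{tr}(H'P_F)+\operatorname{tr}(H'(I-P_F))\le C\sqrt{k\mu(k)}+\ell(\Gamma)+w/2.$$

Rearranging proves the lemma. ∎

### B.4 Proof of Proposition 3

We give three procedures. $\mathsf{Certify}$ runs the one that corresponds to the smallest term of $\lambda(k,d)$.

**Procedure I: the term $\log K$.** Let $n=\lceil CLd\log K/\epsilon^2\rceil$. By (F1) and (F2), some list of length $n$ has a matrix $V$ with $\|x\|^2\le2d\|x\|_V^2$ for all $x$. Equivalently, $a^\top V^{-1}a\le2d$ for every arm. Pull the list and return the least squares estimate. Its error has proxy $V^{-1}/n$. By (12) and (F3), the error has norm at most $\epsilon$, except with probability $e^{-L}$.

**Procedure II: the term $\sqrt k$.** Put
$$\pi=\tfrac12(\pi_E+\pi_{\mathbb R^d}),\qquad W=V_\pi,\qquad b=\lceil CkL\rceil,\qquad J=\lceil d/k\rceil.$$
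By (F2) and a union bound, there are lists $S_0,\dots,S_J$ of length $b$ whose matrices satisfy

$$\tfrac12\|v\|_W^2\le\|v\|_{V_j}^2\le2\|v\|_W^2\quad(v\in E,\ 0\le j\le J),\qquad\frac1J\sum_{j=1}^JV_j\succeq\frac W2.\tag{15}$$

Let $v_0$ minimize $\|\theta-v\|_{V_0}$ over $v\in E$, and put $u=\theta-v_0$.

*Estimating $v_0$.* Make complete passes through $S_0$ until the number $n_0$ of pulls is at least $CLk\mu(k)/\epsilon^2$. Let $\hat v$ be the least squares estimate within $E$. Then $\hat v-v_0$ has proxy $\Sigma/n_0$, where $\Sigma$ is the inverse of the compression of $V_0$ to $E$, extended by zero. This matrix has rank at most $k$. By (F1) and (15),
$$a^\top\Sigma a=\sup\{\langle a,v\rangle^2:v\in E,\ \|v\|_{V_0}\le1\}\le4k.$$
By (12) and (F3), $\|\hat v-v_0\|\le\epsilon/2$, except with probability $e^{-L}$. It remains to reject when $\|u\|>\epsilon/2$.

*Lack of fit.* For $j\ge1$, define $M_j$ by
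$$\|x\|^2_{M_j}=\min_{v\in E}\tfrac12\big(\|x-v\|_{V_0}^2+\|x-v\|_{V_j}^2\big).$$
Then $M_j\preceq(V_0+V_j)/2$ and $M_jE=\{0\}$. Its rank is at most $2b$ and $\|x\|_{M_j}\le\|x\|$, so the Cauchy–Schwarz inequality gives $\ell_*(M_j)\le\sqrt{2b}$.

Put $Q_j=\|\theta\|_{M_j}^2=\|u\|_{M_j}^2$. Since $u$ is $V_0$-orthogonal to $E$, we have $\|u-v\|_{V_0}^2\ge\|v\|_{V_0}^2\ge\frac14\|v\|_{V_j}^2$ for $v\in E$. Therefore
$$2Q_j\ge\min_{v\in E}\big\{\tfrac14\|v\|_{V_j}^2+\|u-v\|_{V_j}^2\big\}\ge\tfrac15\|u\|_{V_j}^2.$$
If $\|u\|>\epsilon/2$, then (15) and (F1) show that the average $\bar Q$ of $Q_1,\dots,Q_J$ satisfies

$$\bar Q\ge\frac{\|u\|_W^2}{20}\ge\frac{\|u\|^2}{40d}\ge\frac{\epsilon^2}{160d}.\tag{16}$$

*The tests.* We divide the effort among scales, following Levin (1987). Let $n=\lceil CL^2\sqrt b\,d/\epsilon^2\rceil$. For each $m\in\{1,2,4,\dots\}$ with $m\le J$, draw $\lceil2mL\rceil$ independent uniform indices $j\in[J]$. For each one, apply Lemma 8 to $M_j$, using $\lceil n/(2bm)\rceil$ passes through $S_0$ and $S_j$ as the list. Reject if any test rejects, and otherwise return $\hat v$.

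There are at most $6LJ$ tests. They use $O(L^2n+LbJ)=O(L^5d\sqrt k/\epsilon^2)$ pulls in total. If $\theta\in E$, the probability of a rejection is at most $6LJe^{-L}$.

Suppose (16) holds. Sort the $Q_j$ in decreasing order. By the bound on the harmonic sum, some $i$ satisfies $iQ_{(i)}\ge J\bar Q/(1+\log J)$. Choose the scale $m$ with $J/(2i)<m\le J/i$. More than a fraction $1/(2m)$ of the indices then have $Q_j\ge m\bar Q/(1+\log J)$. One of them is drawn at this scale, except with probability $e^{-L}$. Its list has length at least $n/m$, so the choice of $n$ ensures the detection condition of Lemma 8. The procedure rejects with probability at least $1-4e^{-L}$.

**Procedure III: the term $d^{1/3}$.** Rescale the matrix in (F4) so that
$$\ell(\Gamma)=d^{2/3},\qquad\ell_*(\Gamma^{-1})\le CLd^{1/3}.$$
Take $\Lambda$ and $\pi$ from Lemma 9, and let $n=\lceil CL^2(d^{4/3}+k\mu(k))/\epsilon^2\rceil$. By (F2), some list of length $n$ has a matrix $V\succeq\frac14(V_\pi+V_{\pi_{\mathbb R^d}})$. Pull the list and compute

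$$\hat\theta=(V+\Lambda)^{-1}\frac1n\sum_ta_ty_t=\theta-\zeta+\xi,\qquad\zeta=(V+\Lambda)^{-1}\Lambda\theta.$$

The noise $\xi$ has proxy $(V+\Lambda)^{-1}/n\preceq4(V_\pi+\Lambda)^{-1}/n$. By Lemma 9 and (F3), $\|\xi\|\le\epsilon/2$, except with probability $e^{-L}$.

To test the bias $\zeta$, define $M$ by
$$\|x\|_M^2=\min_{x'}\big\{\|x'\|_V^2+\|x-x'\|_\Lambda^2\big\}.$$
Then $M\preceq V$, $M\preceq\Lambda\preceq\Gamma^{-1}$ and $ME=\{0\}$. At $x=\theta$ the minimizer is $\zeta$. Hence, by (F1),
$$\|\theta\|_M^2\ge\|\zeta\|_V^2\ge\|\zeta\|^2/(4d).$$
Apply Lemma 8 to this list and $M$, with $\omega=CLd^{1/3}$. Return $\hat\theta$ unless the test rejects. If $\theta\in E$, it rejects with probability at most $e^{-L}$. If $\|\zeta\|>\epsilon/2$, then $\|\theta\|_M^2\ge\epsilon^2/(16d)$, and it rejects with probability at least $1-3e^{-L}$. The procedure uses at most $3n$ pulls.

For each procedure, the total failure probability is at most $(6LT+5)e^{-L}\le1/T$. ∎

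### B.5 Proof of Theorem 4

Suppose $\theta_\star$ is supported on the first $d_\star\le T$ coordinates. Call phase $i$ *valid* if $\epsilon_iT\ge B(d_\star)$. The valid phases form an initial segment. There are at most $\log_2T$ of them, since $B(d_\star)\ge\sqrt T$. In a valid phase,

$$d_\star\le d_i,\qquad B(d_\star)\le B(d_i)\le\epsilon_iT<T.$$

In particular, the mean rewards are linear in the truncated arms. There are $O(\log^2T)$ calls to $\mathsf{Certify}$ in valid phases. Each fails with conditional probability at most $1/T$, so failures contribute $O(\log^2T)$ to the expected regret. Assume from now on that none fails.

We claim that, in every valid phase and in the first invalid phase, $\mathcal A_i$ contains an optimal arm and all its arms have gap at most $8\epsilon_i$. This holds for $i=1$, because all gaps are at most 2. In a valid phase, the inner loop stops no later than the first trial dimension that is at least $d_\star$, and it returns an $\epsilon_i$-accurate estimate. The optimal arm survives, and every survivor has gap at most $4\epsilon_i=8\epsilon_{i+1}$. The claim follows by induction.

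All trial dimensions used in a valid phase are at most $2d_\star$. By Proposition 3 and (2), the regret of the phase is at most

$$C\log^6(T)\,\frac{d_\star\mu(d_\star)+d_i\lambda(d_\star,d_i)}{\epsilon_i}\le C\log^6(T)\Big(\frac{Td_\star\mu(d_\star)}{B(d_\star)}+\frac{Td_i\lambda(d_\star,d_i)}{B(d_i)}\Big)\le2C\log^6(T)\,B(d_\star).$$

If $i$ is the first invalid phase, all remaining pulls lie in $\mathcal A_i$. Together they cost at most $8\epsilon_iT<8B(d_\star)$. Summing over the phases proves the theorem. ∎

### B.6 Proof of Theorem 5

We have $T^\kappa\le\log K\le3T^\kappa\log T$.

Suppose $r$ is achievable and $r(\alpha)<1$. For large $T$, the profile in Theorem 2 is then below $T$ at $d=\lfloor T^\alpha\rfloor$. Apply (2) with this $d$ and $k=\lfloor T^{\alpha'}\rfloor$. Taking logarithms, dividing by $\log T$ and letting $T\to\infty$ gives (3).

Conversely, if (3) holds, then
$$B(d)=\min\big\{T,\ 2\sqrt{\log T}\;T^{\,r(\log d/\log T)}\big\}$$
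is admissible. Theorem 4 and the monotonicity of $r$ show that Algorithm 1 with this input achieves $r$. ∎
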